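\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\unif}{\mathsf{Unif}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\sph}{\mathbb{S}^{d-1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}

\title{\textbf{A Short Proof that Trained Transformer Classifiers\\
Generalize and Overfit Benignly In-Context}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear transformer pre-trained on random Gaussian mixture tasks can solve a
new task from the labeled examples in its prompt. Frei and Vardi proved that the
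max-margin transformer does so with test error close to the label noise rate,
and that it can memorize every noisy label in the prompt at the same time. We
give a short, self-contained proof of both theorems. A single Chernoff bound
controls the margins of pre-training queries, test queries and memorized
examples. The one property of the trained weights that this bound needs follows
from convexity and a second moment computation. The proof uses no KKT
multipliers, no uniform estimates over pairs of tasks, and no concentration of
measure on the sphere. It recovers the original bounds in full, with explicit
constants and under weaker assumptions.
\end{abstract}

\section{Introduction}

In-context learning is the ability of a trained model to solve a new task from
examples placed in its prompt, while its weights stay fixed. One way to study it
is to pre-train a simple transformer on random supervised learning problems and
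analyze the predictor that results. Frei and Vardi~\cite{FV} did this for linear
classification. Each of their tasks has a mean $\mu$, drawn uniformly from a
sphere in $\R^d$, and examples
\[
x_i=y_i\mu+z_i,\qquad y_i\sim\unif(\{\pm1\}),\qquad z_i\sim\normal(0,\Lambda).
\]
Gradient descent selects a max-margin attention matrix $W$. Their main theorem
bounds the test error of $W$ on a new task, which may have a weaker signal and
flipped labels. Their second theorem shows that in high dimension $W$ also
reproduces all the labels in the prompt.

In this work we reprove both theorems by a simpler argument. As in~\cite{FV}, we
show that $\tr(W)/\|W\|_F$ is large, and that any matrix with this property
classifies well. We change the proof of each half.

Our first contribution is a direct bound on this ratio. The original argument
controls inner products between all pairs of pre-training tasks and uses them to
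estimate the sum of the KKT multipliers. We instead use that $W$ is the point of
a convex set nearest the origin, and that it satisfies any average of its
constraints.

Our second contribution is one lower-tail inequality that treats a margin as a
whole. The original argument expands each margin into signal and noise terms and
bounds them separately. In particular, it needs a Hanson--Wright inequality for
dependent coordinates, obtained from Adamczak's theorem~\cite{Ada} and
concentration on the sphere. We observe that the Laplace transform of the entire
margin can only increase when $\mu$ is replaced by a Gaussian vector with the
same covariance. After this replacement the transform is explicit.

\section{Related Work}

\paragraph{In-context learning for supervised learning tasks.}
The experiments of Garg et al.~\cite{GTLV} prompted analyses of linear attention
on regression tasks~\cite{ZFB,WZC}. The model and theorems considered here come
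from~\cite{FV}, and two later papers are closely related. Magen and
Vardi~\cite{MV} treat isotropic noise and means in a shared subspace. They allow
much weaker pre-training signals, a regime we do not address, and they improve
the dependence on the number of tasks. Yoon and Yun~\cite{YY} treat multiclass
tasks. They bound the trace and the Frobenius norm separately, split the margin
into four terms, and prove a Hanson--Wright inequality for Haar matrices to
handle the signal term.

\paragraph{Implicit regularization and benign overfitting.}
The link between gradient descent and the max-margin solution is due to Soudry
et al.~\cite{SHN}. Benign overfitting of max-margin classifiers on mixture data
is studied in~\cite{CL,FVBS}. From~\cite{FV} we take the focus on $\tr(W)$ and
$\|W\|_F$, and the use of a multiple of the identity as a feasible point.
Averaging constraints is the easy direction of the classical duality between
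margins and convex hulls~\cite{BB}. Raising a success probability with
independent blocks is the device behind the median-of-means estimator~\cite{NY}.

\paragraph{Quadratic forms.}
The Chernoff bound for a Gaussian quadratic form is classical;
see~\cite{LM}. Comparing a spherical vector to a Gaussian one by Jensen's
inequality in the radius is also a known device; a recent instance is in the
proof of~\cite[Lemma A.3]{LL}. We apply it after integrating out the Gaussian
noise, which lets it handle the signal and the cross terms together.

\section{Preliminaries}

\subsection{Notation}
For matrices we write $\langle U,V\rangle=\tr(U^\top V)$, with associated norm
$\|\cdot\|_F$. The spectral norm is $\|\cdot\|_2$ and the semidefinite order is
$\preceq$. The symbols $\wedge$ and $\vee$ stand for minimum and maximum, and
$[n]=\{1,\dots,n\}$.

\subsection{Setting}
Fix a positive definite $\Lambda\in\R^{d\times d}$. A \emph{task} with radius
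$R>0$, length $n\ge1$ and noise rate $p$ is generated from the mutually
independent variables
\[
\mu\sim\unif(R\cdot\sph),\quad \tilde y_i\sim\unif(\{\pm1\}),\quad
z_i\sim\normal(0,\Lambda),\quad \varepsilon_i\in\{\pm1\}\qquad(i\in[n+1]),
\]
where $\P(\varepsilon_i=-1)=p$. Its examples are $x_i=\tilde y_i\mu+z_i$, with
labels $y_i=\varepsilon_i\tilde y_i$. Let $E(x)$ be the prompt formed by the
first $n$ labeled examples and a query $x$. The linear transformer of~\cite{FV}
with weights $U\in\R^{d\times d}$ predicts the sign of
\[
\hat y(E(x);U)=\hat\mu^\top Ux,\qquad \hat\mu:=\frac1n\sum_{i=1}^n y_ix_i .
\]

Pre-training uses $B$ independent tasks with radius $R$, length $N$ and noise
rate $0$. For task $\tau\in[B]$, put
\[
v_\tau:=y_{\tau,N+1}x_{\tau,N+1},\qquad A_\tau:=\hat\mu_\tau v_\tau^\top .
\]
The margin of $U$ on this task is $\langle U,A_\tau\rangle$, and the max-margin
solution is
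\begin{equation}\label{eq:mm}
W:=\argmin\big\{\|U\|_F^2:\ \langle U,A_\tau\rangle\ge1\text{ for all }\tau\in[B]\big\}.
\end{equation}
When~\eqref{eq:mm} is feasible, gradient descent with a small step size on the
logistic or exponential loss converges in direction to $W$~\cite{SHN}. This fact
only motivates the definition, since the theorems concern $W$ itself.

The test task is independent of the pre-training data. It has radius $\tilde R$,
length $M$ and noise rate $p=1/2-c_p$, where $c_p\in(0,1/2]$. The quantities to
be bounded are the following probabilities over the test task, with $W$ fixed:
\begin{align*}
\mathrm{Err}_{\rm test}&:=\P\big(\sign\hat y(E(x_{M+1});W)\ne y_{M+1}\big),\\
\mathrm{Err}_{\rm mem}&:=\P\big(\exists k\in[M]:\ \sign\hat y(E(x_k);W)\ne y_k\big).
\end{align*}

Fix $\delta\in(0,1)$. The assumptions of~\cite{FV} are that, for a large
constant $C$,
\begin{enumerate}[label=(A\arabic*)]
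\item\label{a:R} $R^2\ge C^2\sqrt{d\tr(\Lambda^2)}\ \vee\
C^2\Big(\frac{\tr(\Lambda)}d\vee\sqrt{\frac{\tr(\Lambda^2)}N}\vee\|\Lambda\|_2\Big)\log(2B/\delta)$;
\item\label{a:B} $B\ge c_Bd$ for some $c_B>0$, which need not be a constant;
\item\label{a:d} $d\ge C\log^4(2B^2/\delta)$.
\end{enumerate}
We will need only the weaker conditions
\begin{equation}\label{eq:weak}
R^2\ge\sqrt d\,\|\Lambda\|_F,\qquad d\ge256\log^2(2B/\delta).
\end{equation}
The number of pre-training tasks enters our bounds through the integer
\[
b:=\Big\lfloor d\wedge\frac{B}{\log(e/\delta)}\Big\rfloor .
\]

\section{Main Results}

We first state the two theorems in the form the proof produces.
Corollary~\ref{cor:FV} then gives the exact bounds of~\cite{FV}.

\subsection{Generalization}

\begin{theorem}\label{thm:gen}
Assume~\eqref{eq:weak}. With probability at least $1-2\delta$ over the
pre-training data, problem~\eqref{eq:mm} is feasible and
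\[
\mathrm{Err}_{\rm test}\le\big(p+e^{-c_p^2M/2}\big)\ind(p>0)
+2\exp\Big(-\frac{c_p\,\eta\sqrt b}{128}\Big),
\quad\text{where }\
\eta:=1\wedge\frac{\tilde R}{\sqrt{d\|\Lambda\|_2}}\wedge\frac{\sqrt M\tilde R^2}{d\|\Lambda\|_2}.
\]
\end{theorem}

Two features of this bound are worth noting.
\begin{itemize}
\item For $B\le d$ the exponent scales as $\sqrt B$, where that of~\cite{FV}
scales as $B/\sqrt d$. For $\Lambda=I$, square-root dependence on $B$ was
already obtained, up to logarithms, in~\cite{MV}.
\item For $B\ge d\log(e/\delta)$ we have $b=d$, and the exponent has no
logarithmic loss.
\end{itemize}

\subsection{Benign Overfitting}

\begin{theorem}\label{thm:mem}
Assume~\eqref{eq:weak} and $\Lambda=I$. With probability at least $1-2\delta$
over the pre-training data, the conclusion of Theorem~\ref{thm:gen} holds and,
if $d\ge2M\tilde R^2$, then also
\[
\mathrm{Err}_{\rm mem}\le2M\exp\Big(-\frac1{192}\sqrt{\frac bM}\Big).
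\]
\end{theorem}

To see benign overfitting, consider the example from~\cite{FV}: fix $\delta$,
$p>0$ and a large $M$, and take $B=d$, $R^2\ge d$ and $\tilde R=d^\beta$ with
$1/4<\beta<1/2$. As $d\to\infty$, we get $\mathrm{Err}_{\rm mem}\to0$ and
$\mathrm{Err}_{\rm test}\le p+e^{-c_p^2M/2}+o(1)$.

\begin{corollary}[The two theorems of Frei and Vardi]\label{cor:FV}
Let $C=256$, $c=c_p/256$ and $\rho=(c_B\wedge1)/\log^2(2B^2/\delta)$, and
assume \ref{a:R}--\ref{a:d}. With probability at least $1-10\delta$ over the
pre-training data,
\begin{equation}\label{eq:FV1}
\begin{split}
\mathrm{Err}_{\rm test}\le{}&\big(p+2e^{-cM}\big)\ind(p>0)+2\exp\big(-c\rho\sqrt d\big)\\
&+4\exp\Big(-\frac{c\rho\tilde R}{\|\Lambda^{1/2}\|_2}\Big)
+2\exp\Big(-\frac{c\rho M^{1/2}\tilde R^2}{\|\Lambda\|_2\sqrt d}\Big),
\end{split}
\end{equation}
and, if $\Lambda=I$, also
\begin{equation}\label{eq:FV2}
\mathrm{Err}_{\rm mem}\le4M\exp\Big(-\frac{c\rho\sqrt d}{\sqrt M}\Big)
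+8M\exp\Big(-\frac{c\rho d}{M(\tilde R^2\vee\tilde R)}\Big).
\end{equation}
\end{corollary}

\section{Proof Sketch}

Once the labels of a task are fixed, every margin has the form $u^\top Uv$,
where $u$ and $v$ are linear in the mean and the Gaussian noise.
Lemma~\ref{lem:tail} bounds the probability that such a margin falls below half
its expectation. To apply it, one needs only that expectation and the
covariances of $u$ and $v$.

We first apply it with $U=I$, and find that $2I/R^2$ is feasible
for~\eqref{eq:mm}. Since $W$ is the feasible point nearest the origin, this gives
$\tr(W)\ge\frac{R^2}2\|W\|_F^2$. Moreover, any average $\bar A$ of the matrices
$A_\tau$ satisfies $1\le\langle W,\bar A\rangle\le\|W\|_F\|\bar A\|_F$. Hence
\[
\frac{\tr(W)}{\|W\|_F}\ \ge\ \frac{R^2}2\|W\|_F\ \ge\ \frac{R^2}{2\|\bar A\|_F}.
\]
A second moment computation finds an average with
$\|\bar A\|_F\le4R^2/\sqrt b$.

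We then apply the lemma with $U=W$, once to a fresh query and once to a query
from the prompt. In both cases the expected margin is a multiple of $\tr(W)$,
and the scale of the fluctuations is at most a multiple of $\|W\|_F$. This gives
the two theorems. The appendices contain the complete proofs.

\section{Conclusion}

Generalization and benign overfitting in this model follow from one tail bound
and the convexity of the max-margin problem. Our argument needs the identity
matrix to separate the pre-training tasks. It therefore leaves open the question,
raised in~\cite{FV}, of what happens when the pre-training labels are noisy too.

\appendix

\section{A lower-tail bound for margins}

\begin{lemma}\label{lem:tail}
Let $Z=(\theta,g)$, where $\theta\sim\unif(\sqrt d\cdot\sph)$ and $g$ is an
independent standard Gaussian vector of any dimension. Let $u,v\in\R^d$ be fixed
linear functions of $Z$, with covariances $\Sigma_u,\Sigma_v$. For
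$U\in\R^{d\times d}$, put $m:=\E[u^\top Uv]$, and let $\sigma>0$ satisfy
$\sigma\ge\|\Sigma_u^{1/2}U\Sigma_v^{1/2}\|_F$. Then
\[
\P\big(u^\top Uv\le m/2\big)\le2\exp\Big(-\frac m{8\sigma}\Big).
\]
\end{lemma}

\begin{proof}
Write $u=SZ$ and $v=TZ$, and let $Q$ be the symmetric part of
$S^\top UT/(4\sigma)$. Since $\E Z=0$ and $\E[ZZ^\top]=I$, we have
$\Sigma_u=SS^\top$ and $\Sigma_v=TT^\top$, so
$\|S^\top UT\|_F^2=\tr(U^\top\Sigma_uU\Sigma_v)\le\sigma^2$. Thus
\[
Z^\top QZ=\frac{u^\top Uv}{4\sigma},\qquad \tr(Q)=\frac m{4\sigma},\qquad \|Q\|_F\le\frac14 .
\]

We first integrate out $g$. Split $Q$ into blocks according to $(\theta,g)$. The
matrix $P:=I+2Q_{22}$ is positive definite, so completing the square gives, for
every $t\in\R^d$,
\begin{equation}\label{eq:square}
\E_g\,e^{-(t,g)^\top Q(t,g)}=Ke^{t^\top Ht},
\end{equation}
where $K=\det(P)^{-1/2}>0$ and $H=2Q_{12}P^{-1}Q_{21}-Q_{11}$.

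Next we replace $\theta$ by a Gaussian vector. Take $s\ge0$ independent of $Z$
with $d\,s^2\sim\chi^2_d$. Then $\E s^2=1$ and $G:=(s\theta,g)$ is standard
Gaussian. Using~\eqref{eq:square}, Jensen's inequality in $s^2$,
and~\eqref{eq:square} again,
\[
\E\,e^{-Z^\top QZ}=K\,\E\,e^{\theta^\top H\theta}
\le K\,\E\,e^{s^2\theta^\top H\theta}=\E\,e^{-G^\top QG}.
\]

Finally, let $q_i$ be the eigenvalues of $Q$. Since $\log(1+x)\ge x-x^2$ for
$|x|\le1/2$,
\[
\E\,e^{-G^\top QG}=\prod_i(1+2q_i)^{-1/2}\le e^{-\tr(Q)+2\|Q\|_F^2}\le2e^{-\tr(Q)}.
\]
Markov's inequality now gives $\P(Z^\top QZ\le\tr(Q)/2)\le2e^{-\tr(Q)/2}$, which
is the claim.
\end{proof}

In any task, $\mu$ is a multiple of such a vector $\theta$, and
$z_i=\Lambda^{1/2}g_i$ for independent standard Gaussian vectors $g_i$. So,
conditionally on all the signs $\tilde y_i$ and $\varepsilon_i$, the lemma
applies to any two linear combinations of the $x_i$. If $U\neq0$,
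$\Sigma_u\preceq\alpha I$ and $\Sigma_v\preceq\alpha' I$, we may take
$\sigma=\sqrt{\alpha\alpha'}\,\|U\|_F$.

\section{Properties of the pre-training datasets}

\begin{lemma}\label{lem:data}
Assume~\eqref{eq:weak}. With probability at least $1-2\delta$, both of the
following hold.
\begin{enumerate}[label=(\roman*)]
\item $\tr(A_\tau)\ge R^2/2$ for every $\tau\in[B]$.
\item If $b\ge1$, some average $\bar A$ of $b$ of the matrices $A_\tau$ has
$\|\bar A\|_F\le4R^2/\sqrt b$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\hat\mu_\tau=\mu_\tau+\xi_\tau$ and $v_\tau=\mu_\tau+\zeta_\tau$, where
$\mu_\tau$, $\xi_\tau\sim\normal(0,\Lambda/N)$ and
$\zeta_\tau\sim\normal(0,\Lambda)$ are independent.

(i) Apply Lemma~\ref{lem:tail} with $u=\hat\mu_\tau$, $v=v_\tau$ and $U=I$, so
that $u^\top Uv=\tr(A_\tau)$ and $m=R^2$. As
$\Sigma_u\preceq\Sigma_v=\frac{R^2}dI+\Lambda$,
\[
\|\Sigma_u^{1/2}\Sigma_v^{1/2}\|_F=\sqrt{\tr(\Sigma_u\Sigma_v)}\le\|\Sigma_v\|_F
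\le\frac{R^2}{\sqrt d}+\|\Lambda\|_F\le\frac{2R^2}{\sqrt d}=:\sigma .
\]
By a union bound, (i) fails with probability at most
$2Be^{-\sqrt d/16}\le\delta$.

(ii) We have $\E A_\tau=\frac{R^2}dI$ and
$\tr(\Lambda)\le\sqrt d\,\|\Lambda\|_F\le R^2$. Conditioning on $\mu_\tau$ gives
\[
\E\|A_\tau\|_F^2=\E\big[\|\hat\mu_\tau\|^2\|v_\tau\|^2\big]
=\big(R^2+\tr(\Lambda)/N\big)\big(R^2+\tr(\Lambda)\big)\le4R^4 .
\]
The average $\bar A$ over a fixed block of $b\le d$ independent tasks therefore
satisfies
\[
\E\|\bar A\|_F^2\le\|\E A_1\|_F^2+\frac{\E\|A_1\|_F^2}b
\le\frac{R^4}d+\frac{4R^4}b\le\frac{5R^4}b .
\]
By Markov's inequality, $\|\bar A\|_F>4R^2/\sqrt b$ with probability at most
$5/16<1/e$. There are $\lfloor B/b\rfloor\ge\log(e/\delta)-1=\log(1/\delta)$
disjoint blocks. They are independent, so all of them fail with probability at
most $\delta$.
\end{proof}

\section{Analysis of the max-margin solution}

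\begin{lemma}\label{lem:ratio}
On the event of Lemma~\ref{lem:data}, problem~\eqref{eq:mm} is feasible and
$\tr(W)/\|W\|_F\ge\sqrt b/8$.
\end{lemma}

\begin{proof}
The feasible set is closed and convex and does not contain $0$. By (i) it
contains $2I/R^2$. Its point $W$ of least norm therefore exists, is nonzero, and
satisfies $\langle W,\,2I/R^2-W\rangle\ge0$. That is,
\[
\frac{\tr(W)}{\|W\|_F}\ge\frac{R^2}2\|W\|_F .
\]
This proves the claim if $b=0$. Otherwise, averaging the constraints over the
tasks in (ii) gives $1\le\langle W,\bar A\rangle\le4R^2\|W\|_F/\sqrt b$, so the
right-hand side above is at least $\sqrt b/8$.
\end{proof}

In the next two sections we fix pre-training data in this event. In particular,
$\tr(W)\ge0$. For the test task we write
\[
r:=\frac{\tilde R^2}d,\qquad a:=\frac1M\sum_{i=1}^M\varepsilon_i\in[-1,1],
\]
so that $\E[\mu\mu^\top]=rI$ and $\hat\mu=a\mu+\frac1M\sum_{i=1}^My_iz_i$.

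\section{Proof of Theorem~\ref{thm:gen}}

Let $u=\hat\mu$ and $v=\tilde y_{M+1}x_{M+1}=\mu+\tilde y_{M+1}z_{M+1}$. A mistake
requires $\varepsilon_{M+1}=-1$ or $u^\top Wv\le0$. Hence
\[
\mathrm{Err}_{\rm test}\le p+\P(a<c_p)+\P\big(a\ge c_p,\ u^\top Wv\le0\big).
\]
If $p=0$, then $a=1$ and the first two terms vanish. If $p>0$, we use
Hoeffding's inequality~\cite{Hoe}: an average $a$ of $M$ independent variables in
$[-1,1]$ satisfies $\P(a\le\E a-t)\le e^{-Mt^2/2}$ for $t>0$. Since $\E a=2c_p$,
this gives $\P(a<c_p)\le e^{-c_p^2M/2}$.

For the last term, condition on signs with $a\ge c_p$, and put
$\nu:=\|\Lambda\|_2/r$. Then
\[
m=\E[u^\top Wv]=ar\tr(W)\ge c_pr\tr(W)\ge0,
\]
\[
\Sigma_u=a^2rI+\Lambda/M\preceq r(1+\nu/M)I,\qquad
\Sigma_v=rI+\Lambda\preceq r(1+\nu)I .
\]
Because $(1+\nu/M)(1+\nu)\le4(1\vee\nu\vee\nu^2/M)=4/\eta^2$, we may take
$\sigma=2r\|W\|_F/\eta$. By Lemmas~\ref{lem:tail} and~\ref{lem:ratio}, the
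conditional probability that $u^\top Wv\le0$ is at most
\[
2\exp\Big(-\frac{c_p\eta}{16}\cdot\frac{\tr(W)}{\|W\|_F}\Big)
\le2\exp\Big(-\frac{c_p\,\eta\sqrt b}{128}\Big).
\]
Averaging over the signs completes the proof. \qed

\section{Proof of Theorem~\ref{thm:mem}}

Here $\Lambda=I$ and $Mr\le1/2$. Fix $k\in[M]$, condition on all the signs, and
let
\[
u=M\hat\mu=Ma\mu+\sum_{i=1}^My_iz_i,\qquad v=y_kx_k=\varepsilon_k\mu+y_kz_k .
\]
Example $k$ is memorized if $u^\top Wv>0$. The vectors $u$ and $v$ share the
noise term $y_kz_k$, so
\[
m=\E[u^\top Wv]=(1+\varepsilon_kaMr)\tr(W)\ge\tfrac12\tr(W)\ge0,
\]
\[
\Sigma_u=M(1+a^2Mr)I\preceq\tfrac32MI,\qquad \Sigma_v=(1+r)I\preceq\tfrac32I .
\]
Take $\sigma=\frac32\sqrt M\|W\|_F$. By Lemmas~\ref{lem:tail}
and~\ref{lem:ratio}, the conditional probability that $u^\top Wv\le0$ is at most
\[
2\exp\Big(-\frac1{24\sqrt M}\cdot\frac{\tr(W)}{\|W\|_F}\Big)
\le2\exp\Big(-\frac1{192}\sqrt{\frac bM}\Big).
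\]
Average over the signs and take a union bound over $k$. \qed

\section{Proof of Corollary~\ref{cor:FV}}

It remains to compare parameters. We may assume $\delta<1/10$, so that
$L:=\log(2B^2/\delta)>2$ and $\rho\le1$. Then \ref{a:R} and~\ref{a:d}
imply~\eqref{eq:weak}, and Theorems~\ref{thm:gen} and~\ref{thm:mem} apply.

If $\rho\sqrt d<1$, the right-hand sides of~\eqref{eq:FV1} and~\eqref{eq:FV2}
exceed $1$. So assume $\rho\sqrt d\ge1$. By~\ref{a:B} and
$L^4\ge L+1\ge\log(e/\delta)$,
\[
1\le\rho^2d\le\frac{B\wedge d}{L^4}\le d\wedge\frac B{\log(e/\delta)},
\qquad\text{hence}\qquad
\sqrt b\ge\sqrt{\lfloor\rho^2d\rfloor}\ge\frac{\rho\sqrt d}2 .
\]
The last term in Theorem~\ref{thm:gen} is therefore at most
\[
2\exp\bigg(-c\rho\Big(\sqrt d\wedge\frac{\tilde R}{\|\Lambda^{1/2}\|_2}
\wedge\frac{M^{1/2}\tilde R^2}{\|\Lambda\|_2\sqrt d}\Big)\bigg),
\]
which is at most the sum of the last three terms of~\eqref{eq:FV1}.

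For the label noise term, Theorem~\ref{thm:gen} gives $e^{-c_p^2M/2}$. This
already proves~\eqref{eq:FV1} with the constant $c\wedge(c_p^2/2)$, which depends
only on $c_p$, as~\cite{FV} requires. Accordingly, the term $2e^{-cM}$
in~\eqref{eq:FV1} is to be read with this smaller constant. Equivalently, the
single value $c=c_p^2/256$ is valid in every term of~\eqref{eq:FV1}
and~\eqref{eq:FV2}, since decreasing $c$ only weakens them.

Finally, let $\Lambda=I$. If $d\ge2M\tilde R^2$, Theorem~\ref{thm:mem} gives
$\mathrm{Err}_{\rm mem}\le2M\exp(-\rho\sqrt{d/M}/384)$, which is at most the first
term of~\eqref{eq:FV2} because $c\le1/512$. If $d<2M\tilde R^2$, the second term
of~\eqref{eq:FV2} is at least $8e^{-2c}>1$. \qed

\paragraph{Correction to the constant in Corollary~\ref{cor:FV}.}
As the proof shows, the constant in the statement should be $c=c_p^2/256$. The
value $c_p/256$ is justified for every term except $2e^{-cM}$. With $C=256$ and
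$c=c_p^2/256$, the bounds~\eqref{eq:FV1} and~\eqref{eq:FV2} hold exactly as
displayed, and these are the theorems of~\cite{FV}.

\end{document}
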